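\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\code}[1]{\texttt{#1}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{On Control Reachability in Non-atomic Programs with Boundedly Many Phasers:\\ A Short Decidability Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Reachability with Boundedly Many Phasers: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
We consider non-atomic phaser programs that spawn arbitrarily many tasks but create a bounded number of phasers. Ganjei, Rezine, Henrio, Eles and Peng showed that control reachability is decidable for these programs, and that plain reachability is decidable if the gaps between signal and wait phases are also bounded. We give a short, self-contained proof of both results. It needs no symbolic constraints and no predecessor rules, and the only results it imports are the lemmas of Dickson and Higman. The main observation is that a task can be imitated by any odd number of tasks that have the same control and at least its gaps. The proof also covers two cases that the original argument leaves out: phasers created by tasks other than the main one, and assignments that negate a shared variable.
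\end{abstract}

\section{Introduction}
\label{sec:intro}

We study safety of parallel programs that synchronize through \emph{phasers}~\cite{phasers}. A phaser is a barrier whose members may join and leave at run time. Each member has a signal phase and a wait phase. It may advance the first at will, but it may advance the second only when all members have signalled beyond it. A program is \emph{non-atomic} if it does not use the statement \code{v.next()\{stmt\}}, which elects one member to run \code{stmt} at the barrier.

Such programs are infinite-state in two ways, since neither the number of tasks nor the differences between their phases need be bounded. Nevertheless, Ganjei, Rezine, Henrio, Eles and Peng~\cite{source} showed that \emph{control reachability}, whose targets do not mention phases, is decidable for non-atomic programs with a bounded number of phasers. They also showed that \emph{plain reachability}, whose targets may mention phases, is decidable if the gaps between signal and wait phases are bounded as well.

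Their proof introduces a language of constraints and an entailment relation. It shows, through an encoding and two orderings on multisets, that entailment is a well-quasi-ordering (wqo) on the relevant constraints. It then gives concretization and predecessor rules, and proves soundness and completeness statement by statement.

We work directly with the states of a counter system, and only ever execute statements forwards. Our contributions are as follows.
\begin{itemize}
\item We order multisets of vectors by maps with \emph{odd fibres}, and prove by one subsequence argument that this is a wqo (Lem.~\ref{lem:wqo}). This replaces the constraints, their entailment and their encodings.
\item We show that if a move enters the current set of bad states, then so does a move from a small state (Lem.~\ref{lem:small}). The proof is the same for all statements. It replaces the concretization and predecessor rules and their correctness proofs.
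\item We obtain both results of~\cite{source} in a slightly stronger form (Thm.~\ref{thm:main}). For any non-atomic program and any $K$, one can decide whether a control target is reached by a run creating at most $K$ phasers. The same holds for arbitrary targets if the gaps along the run must also respect a given bound.
\end{itemize}
We allow any task to create a phaser, whereas the extended version of~\cite{source} proves completeness only for runs in which \code{main} creates them all. We also allow assignments such as \code{b := !b}. These belong to the language of~\cite{source}, but its constraints cannot capture their effect exactly (Sec.~\ref{sec:example}).

\paragraph{Related work.}
The proof in~\cite{source} is the only earlier one we know; the case of boundedly many tasks was settled in~\cite{fmcad}. We take three ideas from~\cite{source}: measuring phases from a level that separates waits from signals, comparing sets of tasks by surjections, and letting a whole fibre repeat a statement. The last is a \emph{copycat} argument, familiar from shared-memory systems~\cite{egm,rounds}. Orderings that respect universal guards are used for finite-state processes in~\cite{guards}. Our outer loop is the usual backward saturation for well-structured transition systems~\cite{acjt,fs}. Rounding counters up to $\omega$ and truncating them are standard for vector addition systems~\cite{km,rackoff}.

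Lem.~\ref{lem:wqo} has two close relatives. Without its parity condition, it amounts to Higman's lemma together with Maclagan's theorem that the upward-closed subsets of $\nats^d$ contain no infinite antichain~\cite{maclagan}. Surjections with a group-valued condition on the fibres, over a finite set of labels, are studied by Sam and Snowden~\cite{ss}. We have not seen the lemma itself stated, and our proof uses neither work.

\paragraph{Outline.}
Sec.~\ref{sec:example} explains the choice of ordering and Sec.~\ref{sec:language} recalls the model. Sec.~\ref{sec:counters} introduces the counter system and its ordering. Sec.~\ref{sec:proc} gives the decision procedure, and Sec.~\ref{sec:conc} concludes.

\section{Motivating example}
\label{sec:example}

\begin{figure}[t]
\begin{verbatim}
   bool b;
   main(){                             Flip(v){
     v = newPhaser();                    b := !b;
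     while(ndet()){                      v.signal();
       asynch(Flip,v);                 }
       asynch(Flip,v);
     }
     v.signal(); v.wait();
     assert(!b);
   }
\end{verbatim}
\caption{The assertion holds because the number of \code{Flip} tasks is even.}
\label{fig:flip}
\end{figure}

For the program of Fig.~\ref{fig:flip}, let $c_k$ be the configuration in which \code{b} is false, \code{main} has just signalled, and there are $k$ instances of \code{Flip}, none of which has started. The \code{wait} blocks until all $k$ instances have negated \code{b} and signalled. So the assertion can be violated from $c_k$ exactly when $k$ is odd.

The example shows two things. First, a larger configuration cannot simulate a smaller one by leaving its extra tasks idle, since idle tasks block the phaser. The extra tasks have to imitate existing ones. Second, adding a single imitator can change the outcome. Every constraint of~\cite{source} that denotes $c_1$ also denotes $c_2$, so no union of such constraints describes exactly the configurations that can violate this assertion. Adding imitators \emph{in pairs} is harmless, because every function $f:\{0,1\}\to\{0,1\}$ satisfies $f^3=f$.

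\section{Programs and reachability problems}
\label{sec:language}

We recall the non-atomic language of~\cite[Sec.~3]{source}. A program has finitely many shared Boolean variables and finitely many task definitions, one of which is \code{main}. Tasks refer to phasers through local variables. Conditions are Boolean combinations of shared variables, constants and the nondeterministic value \code{ndet()}.

\paragraph{\bf Configurations.}
A \emph{configuration} consists of a valuation of the shared variables, a finite set of phasers and a finite set of tasks. Each task has a \emph{control sequence}, the code it has left to run, taken from a finite set computable from the program. For each task and phaser, the configuration records the variable, if any, by which the task refers to the phaser, and whether the task is \emph{registered} with it. A registration carries a pair $(w,s)\in\nats^2$ of \emph{wait} and \emph{signal phases}. Initially the shared variables are false, there is no phaser, and a single task runs \code{main}.

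\paragraph{\bf Semantics.}
In a step, one task $t$ executes the first statement of its control sequence. A statement that uses an existing phaser requires $t$ to be registered with it.
\begin{itemize}
\item \code{v = newPhaser()} creates a phaser, makes \code{v} refer to it, and registers $t$ alone with it, with phases $(0,0)$.
\item \code{asynch(task,v1,...,vk)} spawns a task whose parameters refer to the listed phasers, which are distinct. The new task is registered with them and inherits the phases of $t$.
\item \code{v.signal()} increments the signal phase of $t$ on the phaser.
\item \code{v.wait()} increments the wait phase $w$ of $t$ on the phaser. It is enabled only if every task registered with that phaser, including $t$, has a signal phase greater than $w$.
\item \code{v.drop()} deregisters $t$ from the phaser, and \code{exit} removes $t$.
\item \code{v.next()} unfolds to a signal followed by a wait. The statements \code{b := cond}, \code{if}, \code{while} and \code{assert} have their usual meaning, with the condition evaluated within the step. A failing assertion has no step.
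\end{itemize}
A \emph{run} is a finite sequence of steps from the initial configuration. It is a \emph{$K$-run} if it creates at most $K$ phasers. It is a \emph{$(K,B)$-run} if moreover $s-w\le B$ for every pair of phases $(w,s)$ occurring in it.

\paragraph{\bf Reachability.}
A \emph{partial configuration} $\gamma$ is a configuration in which some data may be left unspecified: shared values, control sequences, references, pairs of phases, or the whole relation between a task and a phaser. It is a \emph{control} partial configuration if it specifies no phases. A configuration \emph{includes} $\gamma$ if the tasks and phasers of $\gamma$ can be mapped injectively to its own so that all specified data agree. Two configurations are \emph{equivalent} if one is obtained from the other by renaming tasks and phasers and adding, for each phaser, one integer to all phases on it. A run \emph{reaches} $\gamma$ if its last configuration is equivalent to one that includes $\gamma$.

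\begin{definition}[Plain and control reachability~\cite{source}]
Plain reachability asks, for a program and a partial configuration $\gamma$, whether some run reaches $\gamma$. Control reachability is the special case in which $\gamma$ is a control partial configuration.
\end{definition}

\section{A counter-based representation}
\label{sec:counters}

Fix a non-atomic program, a bound $K$ and a partial configuration $\gamma$. We name phasers by elements of $[K]=\{1,\dots,K\}$. We think of each phaser $p$ as having a level $\ell_p$ between its wait phases and its signal phases, and store only the gaps $x_p=\ell_p-w$ and $y_p=s-\ell_p$. Each task also holds a \emph{reserve} of unused names, for the phasers that it or its descendants may create. Reserves will ensure that a task which creates a phaser is never duplicated.

\paragraph{States.}
A \emph{local state} consists of a \emph{control} and of counters $x_p,y_p\in\nats$ for $p\in[K]$. The control ranges over a finite set. It gives a control sequence, the references and registrations, and a reserve contained in $[K]$. The counters for $p$ are zero when the task is not registered with $p$.

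A \emph{state} consists of a \emph{global part} and a finite multiset of local states, whose occurrences we call tasks. The global part is a valuation of the shared variables together with the set $P\subseteq[K]$ of created phasers. References and registrations concern only phasers in $P$. The reserves of distinct tasks are disjoint from each other and from $P$. The initial state $\sigma_0$ is the initial configuration, with zero counters and reserve $[K]$ for its only task.

\paragraph{Moves.}
There are two kinds of \emph{moves} $\sigma\to\sigma'$. In a \emph{task move}, one task executes a statement. Controls and the global part change as in the program, and counters and reserves are treated as follows.
\begin{itemize}
\item A signal on $p$ increments $y_p$.
\item A wait on $p$ requires $x_p\ge1$, in place of the test on phases, and decrements $x_p$.
\item \code{newPhaser} transfers some name from the task's reserve to $P$ and uses it for the new phaser. Its counters stay zero.
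\item \code{asynch} copies to the child the counters of the phasers passed to it, and transfers to the child an arbitrary subset of the parent's reserve.
\item A drop of $p$ resets $x_p$ and $y_p$ to zero.
\end{itemize}
A \emph{tick} on $p\in P$ requires $y_p\ge1$ in every task registered with $p$. It decrements $y_p$ and increments $x_p$ in all these tasks. Note that a task move neither inspects nor changes any other existing task.

\paragraph{Targets.}
Given a state, choose integer levels $(\ell_p)_{p\in P}$, forget the reserves, and give each task registered with $p$ the phases $(\ell_p-x_p,\ \ell_p+y_p)$. If no phase is negative, the result is a configuration, which the state is said to \emph{represent}. Up to renaming, the configurations represented by a state form exactly one equivalence class. Let $T$ be the set of states that represent some configuration including $\gamma$.

\begin{lemma}[Translation]
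\label{lem:translation}
Some $K$-run reaches $\gamma$ iff $T$ is reachable from $\sigma_0$. Some $(K,B)$-run reaches $\gamma$ iff $T$ is reachable from $\sigma_0$ using only states in which $x_p+y_p\le B$ for all tasks and all $p$.
\end{lemma}

\begin{proof}
Given a sequence of moves from $\sigma_0$, let $\ell_p$ be the number of ticks on $p$ so far. With these levels a tick changes no phase, and a task move changes the phases as the corresponding step does. A wait move is a legal step, because $x_p\ge1$ gives $w<\ell_p$, while all signal phases on $p$ are at least $\ell_p$. No name is used twice, so we obtain a $K$-run whose last configuration is represented by the last state.

Conversely, take a $K$-run and give its phasers distinct names in $[K]$. We mimic it step by step, with levels defined as above. At each \code{asynch}, transfer to the child the names of the phasers that it and its descendants create in the run. Each name is then available when it is needed. The only remaining obstacle is a wait on $p$ by a task with $x_p=0$, that is, with $w=\ell_p$. Since this wait is enabled in the run, all signal phases on $p$ exceed $\ell_p$. So a tick on $p$ is enabled, and after it the wait move is enabled.

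The second claim follows because $x_p+y_p=s-w$ for every registration.
\qed
\end{proof}

From now on we treat two cases together.
\begin{description}
\item[(a)] The target $\gamma$ is a control partial configuration. All states are allowed. For local states, $t\le u$ means that the controls are equal and each counter of $t$ is at most the corresponding counter of $u$.
\item[(b)] The target $\gamma$ is arbitrary and a bound $B$ is given. We restrict the states, the moves and $T$ by requiring $x_p+y_p\le B$ for all tasks and all $p$. There are then finitely many local states, and $t\le u$ means $t=u$.
\end{description}
In both cases local states lie in a set $Q\times\nats^d$ with $Q$ finite, ordered by equality on $Q$ and componentwise on $\nats^d$. In case (b) we take $d=0$.

\paragraph{Ordering.}
For finite multisets $m,m'$ over $Q\times\nats^d$, write $m\preceq m'$ if there is a map $h$ from the occurrences of $m'$ to those of $m$ such that
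\[
h(u)\le u \ \text{ for all } u\in m'
\qquad\text{and}\qquad
|h^{-1}(t)| \text{ is odd for all } t\in m .
\]
In particular $h$ is onto. Such maps compose, so $\preceq$ is a quasi-ordering, and it is clearly decidable. For states, $\sigma\preceq\tau$ means that the global parts are equal and the multisets are related by $\preceq$.

\begin{lemma}[Targets]
\label{lem:targets}
The set $T$ is decidable and upward closed for $\preceq$. In case (a), membership in $T$ does not depend on the counters.
\end{lemma}

\begin{proof}
To test $\sigma\in T$, try all injections from the tasks and phasers of $\gamma$. A pair of phases specified by $\gamma$ determines the level of its phaser. The other levels can be taken large enough to make their phases nonnegative. In case (a) all levels are of the latter kind, so the counters play no role.

Let $\sigma\in T$, and call the images of the tasks of $\gamma$ under a successful injection the \emph{witnesses}. If $\sigma\preceq\tau$ via $h$, replace each witness by a task in its fibre. This task has the same control, which suffices in case (a). In case (b) every task of $\tau$ has the same local state as its image, so the levels used for $\sigma$ also work for $\tau$.
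\qed
\end{proof}

\begin{lemma}[Copycat]
\label{lem:copycat}
If $\sigma\preceq\tau$ and $\sigma\to\sigma'$, then $\tau\to^*\tau'$ for some $\tau'$ with $\sigma'\preceq\tau'$.
\end{lemma}

\begin{proof}
Let $\sigma\preceq\tau$ via $h$. A tick enabled in $\sigma$ is enabled in $\tau$, since $u\ge h(u)$ for every task $u$ of $\tau$. The same map $h$ relates the results.

Suppose that a task $t$ moves. Let the tasks of $h^{-1}(t)$ execute the same statement one after another, with the same nondeterministic choices. We check that all of them can do so, and that the global part ends up as in $\sigma'$. They have the control of $t$ and at least its counters (exactly its counters in case (b)), so this is clear for statements that do not write the global part. Two statements do write it.
\begin{itemize}
\item For \code{newPhaser}, the reserve of $t$ is nonempty. All tasks in $h^{-1}(t)$ have this reserve, and reserves are disjoint, so $|h^{-1}(t)|=1$.
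\item An assignment \code{b := cond} is always enabled, and its effect on the task does not depend on the valuation. With the choices and the other variables fixed, it applies a function $f:\{0,1\}\to\{0,1\}$ to \code{b}. This function is constant, the identity or negation, so $f^k=f$ for the odd number $k=|h^{-1}(t)|$.
\end{itemize}
All counter updates are monotone, so $h(u)\le u$ still holds afterwards. For \code{asynch}, extend $h$ by sending the $|h^{-1}(t)|$ new tasks to the child of $t$. For \code{exit}, remove $t$ and its fibre. All fibres remain odd.
\qed
\end{proof}

Recall that a quasi-ordering is a \emph{wqo} if every infinite sequence has terms $a_i\le a_j$ with $i<j$. Equivalently, every infinite sequence has an infinite ascending subsequence. We use two classical facts.
\begin{itemize}
\item \emph{Dickson's lemma}~\cite{dickson}. For finite $Q$, the set $Q\times(\nats\cup\{\omega\})^d$ is a wqo, where $\omega$ exceeds all integers. Hence each subset has finitely many minimal elements, and each of its members lies above one of them.
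\item \emph{Higman's lemma}~\cite{higman}. The finite multisets over a wqo form a wqo under embedding. An \emph{embedding} of $m$ into $m'$ is an injection $e$ on occurrences with $t\le e(t)$ for all $t\in m$.
\end{itemize}

\begin{lemma}[Odd fibres]
\label{lem:wqo}
For finite $Q$ and $d\in\nats$, the relation $\preceq$ is a wqo on finite multisets over $Q\times\nats^d$. Hence it is a wqo on states.
\end{lemma}

\begin{proof}
Let $X=Q\times(\nats\cup\{\omega\})^d$. It is the increasing union of the finite sets $X_n=Q\times\{0,\dots,n-1,\omega\}^d$. For $u\in Q\times\nats^d$, let $u^{(n)}\in X_n$ be obtained by replacing all entries $\ge n$ by $\omega$. For a multiset $m$, let $\up m$ be the set of elements of $X$ that lie above some element of $m$.

Consider an infinite sequence of multisets. For $n=1,2,\dots$ in turn, thin it to an infinite subsequence on which $\up m\cap X_n$ is constant. Taking the diagonal gives a subsequence $m_1,m_2,\dots$ and a set $Z\subseteq X$ such that
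\begin{equation}
\label{eq:limit}
\up m_n\cap X_n=Z\cap X_n\qquad\text{for all } n .
\end{equation}
Let $A$ be the finite set of minimal elements of $Z$. For $u\in m_n$ we have $u^{(n)}\in Z$ by~\eqref{eq:limit}. We can therefore \emph{colour} this occurrence $u$ by some $z\in A$ with $z\le u^{(n)}$.

Keep infinitely many indices $n$ such that $A\subseteq X_n$ and such that, for each colour, the parity of the number of its occurrences in $m_n$ does not depend on $n$. By Higman's lemma over $(Q\times A)\times\nats^d$, these indices have an infinite subset $I$ such that $m_i$ has a colour-preserving embedding into $m_j$ whenever $i<j$ are in $I$. Fix $i\in I$, take $j\in I$ larger than $i$ and than all entries in $m_i$, and let $e:m_i\to m_j$ be such an embedding.

Each colour $z$ lies in $Z\cap X_i$, so by~\eqref{eq:limit} we can fix an occurrence $t_z\in m_i$ with $t_z\le z$. Define $h:m_j\to m_i$ by $h(e(t))=t$, and by $h(u)=t_z$ if $u$ has colour $z$ and is outside the image of $e$. In the latter case $t_z\le z\le u^{(j)}$, and this gives $t_z\le u$ because the entries of $t_z$ are below $j$. Each colour occurs an even number of times outside the image of $e$, so every fibre of $h$ is odd. Thus $m_i\preceq m_j$.

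The claim about states follows because there are finitely many global parts.
\qed
\end{proof}

\begin{remark}
Although we do not need it, Lem.~\ref{lem:wqo} also gives the theorem of~\cite[Sec.~4]{source} that entailment is a wqo on $K$-dimension-bounded, $B$-good constraints. Number the phasers of a constraint and turn each task into an element of $Q\times\nats^{2K}$. The vector holds its lower bounds, padded with zeros. The $Q$-component holds its other data, including the upper bounds, which lie in $\{0,\dots,B,\infty\}$. Add one element of a separate kind, whose $Q$-component holds the valuation and the dimension and whose vector holds the environment bounds. A map witnessing $\preceq$ then witnesses entailment.
\end{remark}

\section{A verification procedure}
\label{sec:proc}

For a finite set $M$ of states, let
\[
U(M)=T\cup\{\tau \mid \mu\preceq\tau\text{ for some }\mu\in M\}.
\]
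This set is decidable and upward closed by Lem.~\ref{lem:targets}. An \emph{entry} of $U(M)$ is a state outside $U(M)$ that has a move into $U(M)$. The procedure is the following.

\begin{center}
\fbox{\begin{tabular}{l}
$M:=\emptyset$;\\
\textbf{while} $U(M)$ has an entry $\sigma$ \textbf{do} $M:=M\cup\{\sigma\}$;\\
\textbf{return} whether $\sigma_0\in U(M)$.
\end{tabular}}
\end{center}

To find entries, take $n\in\nats$ that bounds the number of tasks of $\gamma$, as well as the number of tasks and all counters of each state in $M$. In case (b), take also $n\ge B$. Call a state \emph{small} if its counters are at most $n+1$ and no local state occurs in it more than $n+2$ times. There are finitely many small states, and they can be listed.

\begin{lemma}[Small entries]
\label{lem:small}
If $U(M)$ has an entry, then it has a small one.
\end{lemma}

\begin{proof}
Write $U=U(M)$, and let $\sigma\to\sigma'$ with $\sigma\notin U$ and $\sigma'\in U$. We shrink this move in two ways. Each replaces $\sigma$ by a $\preceq$-smaller state, which is outside $U$ because $U$ is upward closed. It remains to check each time that the move still exists and still ends in $U$.

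First, lower to $n+1$ every counter of $\sigma$ that exceeds $n+1$. In case (b) there is no such counter. In case (a) the move stays enabled, since moves only test whether counters are positive. Each counter after a move is either zero, or an earlier counter plus $-1$, $0$ or $1$. So the only changes in $\sigma'$ are to counters that remain at least $n$. Such changes preserve membership in $T$, by Lem.~\ref{lem:targets}, and preserve $\mu\preceq\sigma'$ for $\mu\in M$, by the choice of $n$.

Second, suppose that some local state occurs at least $n+3$ times in $\sigma$. At least $n+2$ of these tasks do not execute a statement in the move, and so are still present in $\sigma'$. If $\sigma'\in T$, choose two of them that are not among the at most $n$ witnesses. Otherwise $\mu\preceq\sigma'$ for some $\mu\in M$, via a map with at most $n$ fibres; choose two of them in the same fibre. Delete the chosen pair from both $\sigma$ and $\sigma'$. The move remains valid, because a task move ignores other tasks and the guard of a tick is universal. It still ends in $U$, because either the witnesses remain or all fibres remain odd. The new source is $\preceq\sigma$: send the deleted pair to a remaining task with the same local state, and every other task to itself. Repeating such deletions gives a small entry.
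\qed
\end{proof}

\begin{theorem}
\label{thm:main}
Given a non-atomic phaser program, a partial configuration $\gamma$ and $K,B\in\nats$, the following are decidable:
\begin{enumerate}
\item[(a)] whether some $K$-run reaches $\gamma$, if $\gamma$ is a control partial configuration;
\item[(b)] whether some $(K,B)$-run reaches $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be the set of states from which $T$ is reachable. By Lem.~\ref{lem:translation}, we have to decide whether $\sigma_0\in W$. We show that the procedure does so.

Each iteration is effective. By Lem.~\ref{lem:small}, it suffices to try the finitely many moves from the finitely many small states.

The procedure terminates. Each added state lies outside the current $U(M)$, so it is not above any state added before it. By Lem.~\ref{lem:wqo}, there is no infinite sequence of this kind.

The answer is correct. The set $W$ is upward closed by Lem.~\ref{lem:targets} and~\ref{lem:copycat}. We have $U(\emptyset)=T\subseteq W$. If $U(M)\subseteq W$, then every entry of $U(M)$ is in $W$, and so is every state above it. Hence $U(M)\subseteq W$ throughout. On termination $U(M)$ contains $T$ and no move enters it from outside, so also $W\subseteq U(M)$.
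\qed
\end{proof}

The two decidability theorems of~\cite[Sec.~5]{source} follow. As there, a program generates finitely many phasers if one number bounds the phasers created in all of its runs.

\begin{corollary}
\label{cor:control}
For non-atomic programs that generate finitely many phasers, control reachability is decidable, even if no bound is supplied.
\end{corollary}

\begin{proof}
For $K=0,1,\dots$, use Thm.~\ref{thm:main}(a) to test whether some $(K+1)$-run reaches the partial configuration with $K+1$ phasers, no task and no specified value. The answer is eventually negative. For that $K$ every run is a $K$-run, and Thm.~\ref{thm:main}(a) applies to the given target.
\qed
\end{proof}

\begin{corollary}
\label{cor:plain}
Given $K$ and $B$, plain reachability is decidable for non-atomic programs that generate at most $K$ phasers and have $B$-bounded gaps.
\end{corollary}

\begin{proof}
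In~\cite{source}, gaps are $B$-bounded when the wait and signal phases on each phaser lie within $B$ of a common level. Every run is then a $(K,2B)$-run, and Thm.~\ref{thm:main}(b) applies.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have reproved that, for non-atomic programs with boundedly many phasers, control reachability is decidable, and that plain reachability is decidable when gaps are bounded too. Table~\ref{tab:summary} shows what takes the place of each part of the original proof. Our procedure searches exhaustively and is meant as a proof of decidability. We claim no complexity bound, and symbolic constraints may well be preferable in a tool. The undecidability results of~\cite{source}, which explain the restrictions on atomic statements, phasers and gaps, are not revisited here.

\begin{table}
\centering
\caption{The two proofs compared.}
\label{tab:summary}
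\begin{tabular}{|p{0.2\textwidth}|p{0.37\textwidth}|p{0.35\textwidth}|}
\hline
 & In~\cite{source} & Here\\
\hline
Representation & constraints, denotation, entailment & states with counters (Lem.~\ref{lem:translation},~\ref{lem:targets})\\
\hline
Termination & encodings and two multiset orderings & odd fibres (Lem.~\ref{lem:wqo})\\
\hline
Effectiveness & concretization and predecessor rules & small entries (Lem.~\ref{lem:small})\\
\hline
Exactness & soundness and completeness of each rule & copycat (Lem.~\ref{lem:copycat})\\
\hline
\end{tabular}
\end{table}

\begin{thebibliography}{14}

\bibitem{acjt}
Abdulla, P.A., \v{C}er\={a}ns, K., Jonsson, B., Tsay, Y.K.: General decidability theorems for infinite-state systems. In: LICS (1996)

\bibitem{rounds}
Bertrand, N., Markey, N., Sankur, O., Waldburger, N.: Parameterized safety verification of round-based shared-memory systems. In: ICALP (2022). arXiv:2204.11670

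\bibitem{dickson}
Dickson, L.E.: Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. Amer. J. Math. \textbf{35}, 413--422 (1913)

\bibitem{egm}
Esparza, J., Ganty, P., Majumdar, R.: Parameterized verification of asynchronous shared-memory systems. J. ACM \textbf{63}(1) (2016)

\bibitem{fs}
Finkel, A., Schnoebelen, P.: Well-structured transition systems everywhere! Theor. Comput. Sci. \textbf{256}, 63--92 (2001)

\bibitem{fmcad}
Ganjei, Z., Rezine, A., Eles, P., Peng, Z.: Safety verification of phaser programs. In: FMCAD (2017). arXiv:1708.02801

\bibitem{source}
Ganjei, Z., Rezine, A., Henrio, L., Eles, P., Peng, Z.: On reachability in parameterized phaser programs. In: TACAS (2019). Extended version: arXiv:1811.07142

\bibitem{higman}
Higman, G.: Ordering by divisibility in abstract algebras. Proc. London Math. Soc. (3) \textbf{2}, 326--336 (1952)

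\bibitem{guards}
Jaber, N., Jacobs, S., Wagner, C., Kulkarni, M., Samanta, R.: Parameterized verification of systems with global synchronization and guards. In: CAV (2020). arXiv:2004.04896

\bibitem{km}
Karp, R.M., Miller, R.E.: Parallel program schemata. J. Comput. Syst. Sci. \textbf{3}, 147--195 (1969)

\bibitem{maclagan}
Maclagan, D.: Antichains of monomial ideals are finite. Proc. Amer. Math. Soc. \textbf{129}, 1609--1615 (2001). arXiv:math/9909168

\bibitem{rackoff}
Rackoff, C.: The covering and boundedness problems for vector addition systems. Theor. Comput. Sci. \textbf{6}, 223--231 (1978)

\bibitem{ss}
Sam, S.V., Snowden, A.: Representations of categories of $G$-maps. J. Reine Angew. Math. \textbf{750} (2019). arXiv:1410.6054

\bibitem{phasers}
Shirako, J., Peixotto, D.M., Sarkar, V., Scherer, W.N.: Phasers: a unified deadlock-free construct for collective and point-to-point synchronization. In: ICS (2008)

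\end{thebibliography}

\end{document}
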